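# The Minimax Regret of Conservative Bandits with Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning system that replaces a production policy is usually reviewed on fixed dates, and on those dates it must have done almost as well as the policy it replaced. Garcelon et al. (2020) modeled such reviews as *checkpoints* and argued that they should make conservative exploration cheaper. However, no known bound shows a minimax gain over checking at every round. In this paper, we characterize the minimax regret with checkpoints for every stochastic bandit problem and every schedule with nondecreasing gaps, up to logarithmic factors and a problem-independent additive term. An agent that is always checked must finance the *search* for a better arm from its safety budget. An agent that is rarely checked only has to finance the *evidence* that such an arm exists, because it can borrow the rest and repay before the next review. For linear bandits on the $d$-dimensional ball with conservative level $\alpha$, checkpoints lower the price of safety from $d^2/\alpha$ to $d^{3/2}/\alpha$, and we give the rate for every intermediate schedule. No arm set with unconstrained regret of order $d\sqrt n$ gains more, and a random arm set gains nothing.

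## 1 Introduction

In recommendation, pricing and clinical practice, a new learning algorithm typically takes over from a policy that already works. Its operator accepts some exploration, provided that the cumulative reward stays above a fraction $1-\alpha$ of what this *baseline* would have earned. The requirement was formalized for multi-armed bandits by Wu et al. (2016) and for linear bandits by Kazerouni et al. (2017). When it is imposed at every round, its cost is well understood. Yang et al. (2022) showed by reduction that a problem with unconstrained regret $\xi\sqrt n$ has conservative regret of order $\xi\sqrt n+\xi^2/\alpha$. For linear bandits, this is $d\sqrt n+d^2/\alpha$.

Garcelon et al. (2020) proposed to impose the requirement only at checkpoints, and observed a gain in simulation. Whether there is a gain in the minimax sense has remained unclear. For unstructured arms there is none, since the lower bound of Wu et al. (2016) uses only the last round (see also Lattimore 2015). The closest positive result is by Cutkosky et al. (2022), who trade off the final regret against a given unit vector and against the best arm of the Euclidean ball. They estimate the gap of the given vector and switch to a standard algorithm if it is large, an idea that we reuse. A separate line of work shows that the optimal value can sometimes be estimated with fewer samples than a good policy (Kong, Valiant, and Brunskill 2020; Lee et al. 2023; Maiti, Xu, and Jamieson 2026; arXiv:2612.11476).

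In this paper, we show that the gap between estimating the optimal value and finding a good arm, with both measured in regret, determines what checkpoints are worth. We first give an algorithm and a matching lower bound that apply to any bandit problem (Thm. 1). We then evaluate the resulting formula for linear bandits (Thm. 2). To our knowledge, this gives the first separation between checkpoint and anytime constraints. It also shows that the existing checkpoint algorithm can be suboptimal by a factor $\sqrt d$.

## 2 Conservative Bandits with Checkpoints

A bandit problem consists of an arm set $\mathcal A$ and a known class of models. Pulling $a\in\mathcal A$ returns a reward with mean $\mu_a$, and possibly other observations. These are drawn independently of the past from a law determined by $a$ and the unknown model. We write $\mu^\star=\sup_{a\in\mathcal A}\mu_a$. Bandits with i.i.d. contexts and episodic reinforcement learning fit this description by taking policies as arms.

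**Assumption 1.** *In every model, $\mu_a\in[1/4,3/4]$ and the reward noise is $1$-subgaussian.*

**Assumption 2.** *The baseline is an additional arm $b$ with known mean $\mu_b\in[1/8,3/4]$. Pulling it reveals nothing about the model, and any value of $\mu_b$ may occur with any model.*

The numerical ranges are a normalization. The second sentence of Asm. 2 is used only in lower bounds.

The regret over $n$ rounds and the *deficit* at round $t$ are

$$R(n)=\sum_{t=1}^n\big(\max\{\mu^\star,\mu_b\}-\mu_{a_t}\big),\qquad D_t=\sum_{s=1}^t(\mu_b-\mu_{a_s}).$$

Given a known set of checkpoints $\mathcal T=\{\tau_1<\dots<\tau_k=n\}$, the conservative constraint is

$$D_\tau\le\alpha\mu_b\tau\qquad\text{for all }\tau\in\mathcal T.\tag{1}$$

We set $\tau_0=0$ and call $(\tau_{i-1},\tau_i]$ a *window*. For a round $t$, let $G_t$ be the length of its window and let $\bar t$ be the checkpoint that ends it.

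**Assumption 3.** *The window lengths are nondecreasing.*

This covers the anytime constraint, periodic checkpoints, the doubling schedule $1,2,4,\dots,n$, and a single final checkpoint.

The minimax regret $R^\star(\alpha,\delta)$ is the infimum of the numbers $R$ with the following property. For every $\mu_b$, some algorithm satisfies both (1) and $R(n)\le R$ with probability at least $1-\delta$ in every model.

**Conservative Exploration.** The algorithm CLUCB2T of Garcelon et al. (2020) accepts an arm only if playing the baseline from then until the next checkpoint would satisfy (1). Hence, with high probability,

$$D_t\le\alpha\mu_b\bar t\qquad\text{for all }t\le n.\tag{2}$$

We say that an algorithm satisfying (2) *does not borrow*.

**Limitations.** With period $T$, the bound for CLUCB2T improves on its anytime version only when $T$ is at least of order $d^2/\alpha^3$. At such horizons $d\sqrt n\ge d^2/\alpha$, so on a fixed arm set even the anytime constraint is free. We will see that the obstacle is (2) itself. An agent that knows the baseline can be beaten may count on future gains, even before it knows which arm will produce them.

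## 3 Conservative Exploration on Credit

Our results are stated through three quantities of the *unconstrained* problem, which has no baseline. The *cost* of a sequence of pulls in $\mathcal A$ is $\sum_i(\mu^\star-\mu_{a_i})$.

- **Unconstrained regret.** $U_\delta(m)$ is the infimum of the costs that an $m$-round algorithm can guarantee with probability $1-\delta$ in every model.
- **Estimation error.** A *$(B,\Delta,\delta)$-estimator* is an adaptive procedure that, with probability $1-\delta$ in every model, stops at cost at most $B$ and returns a number within $\Delta$ of $\mu^\star$. We let $e_\delta(B)$ be the infimum of the $\Delta$ for which one exists.
- **Learning error.** A learning run is affordable if its cost fits in the budget $B$ or its duration fits in a window of length $G$. The best average regret of such a run is

$$\ell_\delta(B,G)=\min\Big\{\frac{U_\delta(m)}m:\ 1\le m\le n,\ \ U_\delta(m)\le B\ \text{ or }\ m\le G\Big\}.$$

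We combine them into

$$\Phi(\alpha,\delta)=U_\delta(n)+\max_{t\le n}\ t\,\Big[e_\delta(\alpha\bar t)+\ell_\delta(\alpha\bar t,G_t)\Big].\tag{3}$$

All these quantities are nonincreasing in $\delta$ and in the budget, and $U_\delta(m)$ is nondecreasing in $m$.

### Test-then-Borrow

Fix a target regret $R$, and let $t_j=2^jR$ and $\Delta_j=2^{-j}$. A baseline whose gap is of order $\Delta_j$ can be tolerated until round $t_j$. At that round, Alg. 1 spends its budget on estimating $\mu^\star$ to this accuracy.

Once the baseline is shown to be suboptimal, the algorithm starts a learning run, which may violate (2). It then repeats the arms of that run until it has saved enough to ignore the constraint. The subroutines, specified in the appendix, are those that attain the terms of (3).

> **Algorithm 1: Test-then-Borrow** (stopped after round $n$)
>
> **Input:** $R$, estimators $\mathsf E_j$, $m_j$-round learners $\mathsf L_j$, an $n$-round learner $\mathsf L$.
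>
> 1. For $j=0,1,\dots$, play $b$ until round $t_j$ begins, then run $\mathsf E_j$ to obtain $\hat v$.
>    - If $\hat v<\mu_b-2\Delta_j$, play $b$ in all remaining rounds.
>    - If $\hat v>\mu_b+4\Delta_j$, go to step 2.
> 2. Play $b$ until at least half of the current window remains.
> 3. Run $\mathsf L_j$ and record its block of $m_j$ arms. Repeat this block until it has been played $\lceil t_j/m_j\rceil$ times in total.
> 4. Run $\mathsf L$.

### Theoretical Analysis

Let $\Lambda=2\log(2n/\delta)$ and $F=\sqrt{n\Lambda}+\Lambda/\alpha$. Up to logarithms, $F$ is what a single unknown arm already costs.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\kappa=C\Lambda$. For every bandit problem and schedule satisfying Asm. 1–3, every $\alpha>0$ and every $\delta$ with $\kappa\delta<1$,*

$$R^\star(\kappa\alpha,\kappa\delta)\le\kappa\big(\Phi(\alpha,\delta)+F\big)\qquad\text{and}\qquad\Phi(\kappa\alpha,\kappa\delta)\le\kappa\big(R^\star(\alpha,\delta)+F\big).$$

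*The first bound is attained by Alg. 1. If (1) is replaced by (2) in the definition of $R^\star$, the second bound holds with $1$ in place of $G_t$ in (3).*

**Discussion on the two errors.** The window length enters (3) only through the learning error. Learning can be done on credit, but estimation cannot: if the baseline turns out to be optimal, there are no gains with which to repay. The lower bound says that, in the minimax sense, checkpoints have no further use.

**Discussion on sparse schedules.** For doubling checkpoints we have $G_t\ge t/2$, and so $t\,\ell_\delta(\alpha\bar t,G_t)\le2U_\delta(n)$. Within a factor of three,

$$\Phi(\alpha,\delta)\ \approx\ U_\delta(n)+\max_{t\le n}\ t\,e_\delta(\alpha\bar t).$$

The same holds for a single checkpoint. Under these schedules, the price of safety in any bandit problem is determined by the cost of estimating one number, $\mu^\star$. In particular, if $\mu^\star$ is known in advance, the price no longer depends on the size of the problem.

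## 4 Checkpoint-based Linear Bandits

Let $\mathcal A\subset\mathbb R^d$ be compact and spanning, and let the noise be standard Gaussian. The means are $\mu_a=\frac12+\langle a,\theta\rangle$, with

$$\theta\in\Theta=\Big\{\theta:\max_{a\in\mathcal A}|\langle a,\theta\rangle|\le1/4\Big\}.$$

With extra coordinates for the offset and the baseline, this is an instance of the model of Garcelon et al. (2020).

We call $\mathcal A$ *$\gamma$-hard* if $U_\gamma(m)\ge\gamma d\sqrt m$ for all $m\ge d^2$. These are the arm sets on which the usual rate $d\sqrt m$ is tight. The schedule enters our bounds through

$$H=\max_{\tau\in\mathcal T}\ \tau\min\big\{1,\ d/\sqrt{G_\tau}\big\}.$$

Below, tildes hide powers of $\Lambda$ and constants depending on $\gamma$.

**Theorem 2.** *Let $\alpha\le1$, $n\ge d^2/\alpha$ and $\delta\Lambda\le c_\gamma$, where $c_\gamma>0$ depends only on $\gamma$. Consider any schedule satisfying Asm. 3.*

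*(a) On every $\gamma$-hard arm set,*

$$\widetilde\Omega\Big(d\sqrt n+\frac{d^{3/2}}\alpha+\min\Big\{\frac{d^2}\alpha,H\Big\}\Big)\ \le\ R^\star(\alpha,\delta)\ \le\ \widetilde O\Big(d\sqrt n+\frac{d^2}\alpha\Big).$$

*(b) The Euclidean unit ball is $\frac1{56}$-hard, and its minimax regret is of the order of the left-hand side.*

*(c) For large $d$, let $\mathcal A$ consist of $\lceil e^{d/32}\rceil$ independent uniform unit vectors. With probability $1-e^{-\Omega(d)}$, it is $\frac1{500}$-hard and its minimax regret is of the order of the right-hand side, for all such $n,\alpha,\delta$ and schedules.*

*(d) On every $\gamma$-hard arm set, algorithms that do not borrow have worst-case regret $\widetilde\Omega(d\sqrt n+d^2/\alpha)$.*

The ball and the random set have the same unconstrained regret and the same regret under the anytime constraint. Thus neither quantity predicts the value of checkpoints, and no reduction based on regret alone, such as that of Yang et al. (2022), can be tight for both sets.

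**Alternative checkpoint schemes.** On the ball, Thm. 2 gives the following rates.

| Checkpoints | Minimax regret, up to logarithms |
|---|---|
| every round | $d\sqrt n+d^2/\alpha$ |
| $k$, equally spaced | $d\sqrt n+d^{3/2}/\alpha+\min\{d^2/\alpha,\ d\sqrt{kn}\}$ |
| doubling, or only at $n$ | $d\sqrt n+d^{3/2}/\alpha$ |

For example, take $\alpha=1/d$ and $n=d^3$. The anytime constraint forces nearly linear regret, and CLUCB2T suffers nearly linear regret whatever its period. With doubling checkpoints or a single one, Alg. 1 attains the unconstrained rate $d^{5/2}$.

## 5 Conclusion

We characterized the minimax regret of conservative exploration with checkpoints through two unconstrained tasks, value estimation and regret minimization. The characterization is worst-case over the baseline value, and it concerns stationary problems. Borrowing relies on the model being correct, so our guarantees do not cover misspecified models or adversarial contexts. Two questions remain open: what happens when windows may shrink, and whether the gain can exceed $\sqrt d$ on linear arm sets that are not hard.

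## Appendix A: Proof of Thm. 1

When a procedure is interrupted, we apply its guarantee to the run that would have followed. Costs are sums of nonnegative terms, so a bound on the cost of a run also bounds every prefix.

By the Azuma–Hoeffding inequality and a union bound, the rewards $r_i$ of any procedure satisfy, with probability $1-\delta$,

$$\Big|\sum_{i\le k}(r_i-\mu_{a_i})\Big|\le\sqrt{k\Lambda}\qquad\text{for all }k\le n.\tag{4}$$

**Lemma 1.** *Let $B\Delta\ge\Lambda$ and $k=\lceil B/\Delta\rceil\le n$. Take either a $(B,\Delta,\delta)$-estimator or an algorithm whose first $k$ pulls cost at most $B$ with probability $1-\delta$. If it has returned no estimate after $k$ pulls, stop it and return its average reward. The result is a $(B,2\Delta,2\delta)$-estimator.*

*Proof.* If $k$ pulls cost at most $B$, the average of their means is within $B/k\le\Delta$ of $\mu^\star$. By (4), the noise adds at most $\sqrt{\Lambda/k}\le\Delta$. ∎

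### Upper bound

**Subroutines.** Let $R=\lceil2(\Phi(\alpha,\delta)+F)\rceil$. Since $U_\delta(n)<R$, there is a learner $\mathsf L$ whose cost is at most $R$ with probability $1-\delta$.

At most $\Lambda$ indices $j$ satisfy $t_j\le n$. For each of them, put $B_j=\min\{R,\alpha\bar t_j\}$. Since $\Delta_j=R/t_j$,

$$B_j\Delta_j\ge\min\{R^2/n,\ \alpha R\}\ge\Lambda.$$

By (3), $e_\delta(\alpha\bar t_j)<\Delta_j$. We apply Lemma 1 to a corresponding estimator if $B_j=\alpha\bar t_j$, and to $\mathsf L$ otherwise. This gives a $(B_j,2\Delta_j,2\delta)$-estimator $\mathsf E_j$. It makes at most $\lceil B_j/\Delta_j\rceil\le\min\{t_j,2B_j/\Delta_j\}$ pulls, so it ends before round $t_{j+1}$.

Let $m_j$ attain the minimum in $\ell_\delta(\alpha\bar t_j,G_{t_j})$. By (3), $U_\delta(m_j)<\min\{m_j\Delta_j,R\}$. We choose $\mathsf L_j$ so that, with probability $1-\delta$, its cost is at most $\min\{m_j\Delta_j,R\}$. If $m_j>G_{t_j}$, then $U_\delta(m_j)\le\alpha\bar t_j$, and we also require the cost to be at most $2\alpha\bar t_j$.

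With probability $1-(2\Lambda+2)\delta$, every subroutine that is called succeeds. We work on this event and write $g=\mu^\star-\mu_b$. Any $k$ pulls in $\mathcal A$ change the deficit by their cost minus $kg$.

**Step 1.** If index $j$ is reached, then

$$-8\Delta_j\le g\le12\Delta_j.$$

This is trivial for $j=0$. For $j\ge1$, it holds because the previous estimate was accurate to $2\Delta_{j-1}$ and crossed neither threshold.

Hence $\mathsf E_j$ adds at most $B_j+8\Delta_j\cdot2B_j/\Delta_j=17B_j$ to the regret, and at every moment it has added at most this much to the deficit. Baseline rounds in $[t_j,t_{j+1})$ add at most $12R$ to the regret, and those before $t_0$ add at most $R$. The algorithm settles on the baseline only when $g<0$, and then it incurs no further regret.

**Step 2.** This step is reached only if $g>2\Delta_j$, and it begins at a round $s\le2t_j$. If less than half of the window remains, then $G_s/2<s$. So the wait is shorter than $2t_j$ rounds and adds regret at most $24R$.

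**Step 3.** Every block consists of the same arms, so every block costs at most $\min\{m_j\Delta_j,R\}$. Either there is one block, or the blocks last at most $2t_j$ rounds. In both cases their regret is at most $2R$.

Let $D$ be the deficit when the step begins. Consider a checkpoint inside the first block.

- If $m_j>G_{t_j}$, the deficit there is at most $D+2\alpha\bar t_j$.
- If $m_j\le G_{t_j}$, then by step 2 and Asm. 3 at least $m_j/2$ rounds of the block have been played. The deficit is at most $D+m_j\Delta_j-gm_j/2\le D$.

A complete block lowers the deficit by at least $m_j\Delta_j$, and a partial block raises it by at most $m_j\Delta_j$. So after the first block the deficit stays at most $D$, and the step ends with deficit at most $D-t_j\Delta_j=D-R$.

**Step 4.** Since $g>0$, the learner $\mathsf L$ adds at most $R$ to the regret and to the deficit. The deficit therefore stays at most $D$.

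**Conclusion.** For a checkpoint $\tau\ge t_j$ we have $\bar t_j\le\tau$, and hence $B_j\le\alpha\tau$. Thus every checkpoint satisfies

$$D_\tau\le(17\Lambda+2)\alpha\tau\le152\Lambda\,\alpha\mu_b\tau.$$

The regret is at most $(29\Lambda+28)R$. This proves the first inequality. ∎

### Lower bound

Let $R=R^\star(\alpha,\delta)+F$. For each baseline value $v$, fix an algorithm $\mathsf A_v$ that satisfies (1) and $R(n)\le R$ with probability $1-\delta$.

As in Yang et al. (2022), we can simulate $\mathsf A_v$ in the unconstrained problem. We forward its pulls in $\mathcal A$, which we call *real*, and answer its baseline pulls ourselves. If it has made $N$ real pulls by round $s$, their cost is

$$D_s+N(\mu^\star-v).\tag{5}$$

**Unconstrained regret.** Take any conservative algorithm for $v=1/8$. Whenever it asks for the baseline, pull a fixed arm of $\mathcal A$ instead and ignore the outcome. This can only lower the regret, so

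$$U_\delta(n)\le R^\star(\alpha,\delta)<R.\tag{6}$$

Now fix $t\le n$ and put $\Delta=R/t$, $B=\alpha\bar t$ and $G=G_t$. Note that $B\Delta\ge\alpha R\ge\Lambda$. It suffices to prove that

$$e_{5\Lambda\delta}(70\Lambda B)\le4\Delta,\qquad\ell_{5\Lambda\delta}(70\Lambda B,G)\le49\Lambda\Delta.\tag{7}$$

If $\Delta>1/16$, then (7) follows from the trivial bounds $e\le1/4$ and $\ell\le1/2$. If $B\ge R/4$, it follows from (6) by taking $m=t$ in $\ell$ and applying Lemma 1 with cost $R$. We may therefore assume that $\Delta\le1/16$ and $B<R/4$. Then $B\ge1$, $t\ge16$ and $\lceil B/\Delta\rceil\le t/2$.

**Comparing $\mu^\star$ with a given value.** Let $v\in[1/4,3/4]$, $\eta\in[\Delta,1]$ and $k=\lceil B/\eta\rceil\le2B/\eta$. Simulate $\mathsf A_v$ for at most $t$ rounds. Answer *high* as soon as it has made $k$ real pulls, or as soon as the sum of $v-r_i$ over its real pulls exceeds $3B$. If neither happens, answer *low*.

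With probability $1-2\delta$, both (4) and the guarantee of $\mathsf A_v$ hold. The monitored sum is then within $\sqrt{k\Lambda}\le2B$ of the deficit, and we have three facts.

- *High implies $\mu^\star\ge v-\eta$.* Suppose that $\mu^\star\le v$. Then the deficit is nondecreasing, so it never exceeds $D_{\bar t}\le B$ during the simulation. The monitored sum thus never exceeds $3B$. So $k$ real pulls were made, and $k(v-\mu^\star)\le B$.
- *Low implies $\mu^\star\le v+2\Delta$.* The baseline was played at least $t/2$ times, and the regret is at most $R$.
- *The cost is at most $6B+k(\mu^\star-v)_+$.* The deficit was at most $5B$ before the last real pull, and at most $5B+1$ after it. Now use (5).

**Estimation error.** We maintain an interval $[x,x+w]\ni\mu^\star$, starting from $[1/4,3/4]$. While $w\ge8\Delta$, we run the comparison with $v=x+w/2$ and $\eta=w/8$. We keep the upper three quarters of the interval after *high*, and the lower three quarters after *low*.

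Each comparison costs at most $14B$, and there are at most $\log_{4/3}n\le2\Lambda$ of them. With probability $1-4\Lambda\delta$, we end with an interval of length less than $8\Delta$ that contains $\mu^\star$, at cost at most $28\Lambda B$. Returning its midpoint proves the first half of (7).

**Learning error.** Let $m=\max\{G,\lceil B/\Delta\rceil\}$. If $m>t/2$, then $m=G$, and (6) gives $U_\delta(m)/m\le2\Delta$.

Otherwise, run the interval search and then simulate $\mathsf A_v$ with $v=x-2\Delta\ge1/8$. Now $2\Delta\le\mu^\star-v\le10\Delta$, so the baseline is played at most $R/(2\Delta)=t/2$ times. Consequently, the first checkpoint $\tau$ by which $m$ real pulls have been made satisfies $\tau\le\bar t$.

By Asm. 3, the window ending at $\tau$ has length at most $G$. So at most $m+G\le2m$ real pulls precede or fall on $\tau$. By (5), they cost at most $B+20m\Delta\le21m\Delta$.

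Keeping the first $m$ pulls of the combined procedure gives

$$U_{5\Lambda\delta}(m)\le28\Lambda B+21m\Delta\le49\Lambda m\Delta.$$

This run is affordable. Indeed, either $m=G$, or $m\Delta\le2B$ and its cost is at most $70\Lambda B$. This proves (7).

Finally, suppose that the algorithms satisfy (2). Then we may take $G=1$ and let $\tau\le t$ be the round of the $m$-th real pull. We still have $D_\tau\le B$, and the argument is otherwise unchanged. ∎

## Appendix B: Proof of Thm. 2

We subtract $1/2$ from all rewards and write $h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$. The proof uses three bounds on the estimation error, which we establish afterwards. The letters $C$ and $c$ denote absolute constants.

**Lemma 2.** *On a $\gamma$-hard set, every $B\ge d^2$ satisfies*

$$e_{\gamma/34}(B)\ge\frac{c\,\gamma^4d^{3/2}}{B\log^{5/2}(eB/\gamma)}.$$

**Lemma 3.** *On the unit ball, for $\Delta\le1$ and $L=C\log(2/(\delta\Delta))$, there is a $(CL^2d^{3/2}/\Delta,\ 16L^{3/2}\Delta,\ \delta)$-estimator.*

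**Lemma 4.** *With probability $1-e^{-\Omega(d)}$, the random set of Thm. 2(c) is $\frac1{500}$-hard and satisfies $e_{1/10}(B)\ge cd^2/B$ for all $B\ge d^2$.*

**Upper bounds.** On every arm set, $U_\delta(m)=\widetilde O(d\sqrt m)$ (Abbasi-Yadkori et al. 2011). Take the longest run of at most $n$ rounds for which this bound is at most $B$, and estimate $h(\theta)$ by its average reward. This shows that $e_\delta(B)$ and $\ell_\delta(B,G)$ are both $\widetilde O(d/\sqrt n+d^2/B)$. If no such run exists, this bound is trivial.

Taking $m=G$ also gives $\ell_\delta(B,G)=\widetilde O(\min\{1,d/\sqrt G\})$. On the ball, Lemma 3 gives $e_\delta(B)=\widetilde O(d^{3/2}/B)$. The upper bounds in (a) and (b) now follow from Thm. 1, applied with $\alpha$ and $\delta$ divided by a large constant multiple of $\Lambda$.

**Lower bounds on $\Phi$.** Repeating a recorded block shows that $U_\gamma(d^2)\le\lceil d^2/m\rceil U_\gamma(m)$. So a $\gamma$-hard set has $U_\gamma(m)\ge\frac\gamma2\min\{m,d\sqrt m\}$ for every $m$. It follows that

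$$\ell_\gamma(B,G)\ge\tfrac{\gamma^2}4\min\big\{1,\ d/\sqrt G,\ d^2/B\big\}.$$

We insert these bounds into $\Phi(\kappa\alpha,\kappa\delta)$.

- The first term of (3) contributes $\gamma d\sqrt n$.
- Maximized over the checkpoints, the learning error contributes $\widetilde\Omega(\min\{d^2/\alpha,H\})$. With $1$ in place of $G_t$, it contributes $\widetilde\Omega(d^2/\alpha)$ at $t=n$.
- At $t=n$ the budget is at least $d^2$. The estimation error then contributes $\widetilde\Omega(d^{3/2}/\alpha)$ by Lemma 2, and $\widetilde\Omega(d^2/\alpha)$ on the random set by Lemma 4.

By Thm. 1, all the claimed lower bounds hold for $R^\star+F$.

**Removing $F$.** We show that $F=\widetilde O(R^\star)$. By (6), $R^\star\ge\gamma\sqrt n$, which suffices if $1/\alpha<4\sqrt n$. Otherwise we use a two-point argument, as in Wu et al. (2016).

Let $\Delta=1/(8\alpha n)$, $\mu_b=1/2+\Delta$ and $N=\alpha n/\Delta\le n/2$. Under $\theta=0$, the constraint at $n$ allows at most $N$ pulls in $\mathcal A$. Choose $\theta'$ with $h(\theta')=\max_a|\langle a,\theta'\rangle|=2\Delta$. The first $\lfloor N\rfloor$ such pulls have Kullback–Leibler divergence at most $2\Delta^2N=1/4$ between the two models.

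By Pinsker's inequality, there are at most $N$ such pulls under $\theta'$ with probability at least $0.64-\delta>\delta$. Hence $R^\star\ge n\Delta/2=1/(16\alpha)$.

**The ball is hard.** We use Lattimore and Szepesvári (2020, Thm. 24.2). For $d\le2m$, every algorithm has expected regret at least $d\sqrt m/(16\sqrt3)$ at some $\theta$ with $\|\theta\|^2=d^2/(48m)$. For $m\ge d^2$, this $\theta$ lies in $\Theta$. The regret there never exceeds $d\sqrt m/(2\sqrt3)$, so $U_{1/16}(m)\ge d\sqrt m/(32\sqrt3)\ge d\sqrt m/56$. ∎

### Proof of Lemma 2

We convert any value estimator into a learner. The key fact is that a convex function which is nearly constant under a Gaussian cannot be much smaller at any nearby point.

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $Z\sim\mathcal N(0,I)$. If $\mathbb P(|f(Z)-v|\le\Delta)\ge0.9$, then $f(x)\ge v-4\Delta(\sqrt d+\|x\|)$ for every $x$.*

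*Proof.* Let $\lambda=1/(2\sqrt d+2\|x\|)\le1/2$ and $Z'=(1-\lambda)Z+\lambda x$. Then

$$\mathrm{KL}(Z'\,\|\,Z)=\tfrac12\Big[\lambda^2\|x\|^2+d\big((1-\lambda)^2-1-2\log(1-\lambda)\big)\Big]\le\tfrac32\lambda^2(d+\|x\|^2)\le\tfrac38.$$

By Pinsker's inequality, $\mathbb P(f(Z')\ge v-\Delta)\ge0.46$. This event must intersect $\{f(Z)\le v+\Delta\}$. At a common point, convexity gives $v-\Delta\le(1-\lambda)(v+\Delta)+\lambda f(x)$. Hence $f(x)\ge v-2\Delta/\lambda$. ∎

**Lemma 6.** *Suppose that an arm set admits a $(B,\Delta,\delta)$-estimator. Then for all $m\ge1$ and $K\ge8$, with $L=\log(em/\delta)$,*

$$U_{34\delta}(m)\le C\Big[B+d+\frac{(dL)^{3/2}}{K^2\Delta}+K\sqrt{dL}\,m\Delta\Big].$$

*Proof.* By the Kiefer–Wolfowitz theorem, we may choose coordinates in which all arms have norm at most one and some distribution on the arms has second moment $I/d$. Then $\|\theta\|\le\sqrt d/4$ on $\Theta$.

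Let $V=I+\sum_ia_ia_i^\top$ be the current design matrix and $\hat\theta$ the ridge estimate. By Abbasi-Yadkori et al. (2011, Thm. 2), with probability $1-\delta$,

$$\|\hat\theta-\theta\|_V\le\beta:=C\sqrt{dL}\qquad\text{in all rounds up to }m.\tag{8}$$

We take $C$ large enough that also $\beta\ge\sqrt d$ and $\mathbb P(\|Z\|>\beta)\le\delta$. Put $\Gamma=K\beta\Delta$. We may assume that $\Gamma\le1/48$, since otherwise the claim is trivial. Write $\mathrm{gap}(a)=h(\theta)-\langle a,\theta\rangle\le1/2$. The learner has three stages and is stopped after $m$ rounds.

*Stage 1: coarse exploration.* Let $w(a)=\beta\|a\|_{V^{-1}}$, and let $a_t$ maximize $\langle a,\hat\theta\rangle+2w(a)$. Pull $a_t$ if $w(a_t)>K\Gamma$, and otherwise end the stage. Under (8), every arm $a$ satisfies

$$\langle a,\theta\rangle+w(a)\le\langle a_t,\theta\rangle+3w(a_t).$$

So each pull has gap at most $3w(a_t)\le3w(a_t)^2/(K\Gamma)$. The elliptical potential lemma gives $\sum_tw(a_t)^2\le2\beta^2dL$. The stage therefore costs at most $6\beta dL/(K^2\Delta)$. By the same display, its final design matrix $V_0$ satisfies

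$$\beta\|a\|_{V_0^{-1}}\le\mathrm{gap}(a)+3K\Gamma\qquad\text{for all }a\in\mathcal A.$$

*Stage 2: estimating a perturbed value.* Draw $\xi\sim\mathcal N(0,K^{-2}V_0^{-1})$ and set $\theta'=\theta/2+\xi$. Run the estimator on $\theta'$ as follows. When it requests $a$, pull $a$, observe $r$, and report $r/2+\langle a,\xi\rangle$ plus independent $\mathcal N(0,3/4)$ noise.

With probability $1-\delta$ we have $\|\xi\|_{V_0}\le\beta/K$. Then $|\langle a,\xi\rangle|\le\mathrm{gap}(a)/8+3\Gamma$ for every arm. This gives $\theta'\in\Theta$, $h(\theta')\ge h(\theta)/2-3\Gamma$, and

$$\mathrm{gap}(a)\le4\big(h(\theta')-\langle a,\theta'\rangle\big)+24\Gamma\qquad\text{for all }a\in\mathrm{conv}\,\mathcal A.\tag{9}$$

Outside an event of probability $3\delta$, both (8) and (9) hold and the estimator succeeds. The stage then costs at most $4B+24m\Gamma$.

*Stage 3: extracting a good arm.* Suppose that the estimator stops in time and returns $\hat v$. Let $W=\sum_ia_ia_i^\top$, where the sum is over its pulls.

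Keep $\theta$ fixed. Condition on the history of Stage 1, on the estimator's random seed and on the rewards reported to it, but not on $\xi$. Then $\theta'$ is Gaussian with precision $P=K^2V_0+W$ and some mean $\bar\theta$.

By Markov's inequality, outside an event of probability $30\delta$, the conditional probability that $|h(\theta')-\hat v|\le\Delta$ is at least $0.9$. Outside a further event of probability $\delta$, we have $\|\theta'-\bar\theta\|_P\le\beta$.

Let $\mathcal C=\{x:\|x-\hat\theta\|_{V_0+W}\le\beta\}$, which contains $\theta$ by (8). Every $x\in\mathcal C$ satisfies

$$\|x/2+\xi-\bar\theta\|_P\le\tfrac12\|x-\theta\|_P+\beta\le(K+1)\beta.$$

Lemma 5, after an affine change of variables, now gives

$$\min_{x\in\mathcal C}h(x/2+\xi)\ge\hat v-4(K+2)\beta\Delta\ge h(\theta')-6\Gamma.$$

The learner knows $\mathcal C$ and $\xi$, so it can compute

$$\bar a\in\arg\max_{a\in\mathrm{conv}\,\mathcal A}\ \min_{x\in\mathcal C}\ \langle a,x/2+\xi\rangle.$$

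By the minimax theorem and $\theta\in\mathcal C$, we have $\langle\bar a,\theta'\rangle\ge h(\theta')-6\Gamma$. Then (9) gives $\mathrm{gap}(\bar a)\le48\Gamma$.

Write $\bar a$ as a mixture of $d+1$ arms, and divide the remaining rounds among them in these proportions. Including rounding, this costs at most $48m\Gamma+d$. ∎

To deduce Lemma 2, take any $(B,\Delta,\gamma/34)$-estimator. With $C\ge1$ as in Lemma 6, set

$$m=\big\lceil(5CB/(\gamma d))^2\big\rceil\ge d^2,\qquad K=\max\big\{8,\ (dL)^{3/4}/\sqrt{B\Delta}\big\}.$$

Hardness gives $U_\gamma(m)\ge5CB$, while each of the first three terms in Lemma 6 is at most $B$. So the last term is at least $2B$, which gives $K\Delta\ge c\gamma^2d^{3/2}/(B\sqrt L)$. For either value of $K$, we obtain $\Delta\ge c'\gamma^4d^{3/2}/(BL^{5/2})$. Since $L=O(\log(eB/\gamma))$, the lemma follows. ∎

### Proof of Lemma 3

Here $h(\theta)=\|\theta\|$. Pilot estimates of the scale and debiased squares are standard in norm estimation (see Cutkosky et al. 2022; Zhang, Hadiji, and Combes 2025; Maiti, Xu, and Jamieson 2026). We arrange them so that the cost is small.

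A *sweep* of $k$ orthonormal arms at variance $v\le1$ pulls each of them $\lceil1/v\rceil$ times. It costs at most $4k\|\theta\|/v$. Let $x\in\mathbb R^k$ be the vector of their means, $Y$ the vector of empirical means, and $Q=\|Y\|^2-k/\lceil1/v\rceil$.

The procedure below makes at most $\log_2(1/\Delta)+3$ sweeps. By Gaussian and $\chi^2$ tail bounds, with probability $1-\delta$ all of them satisfy

$$\big|Q-\|x\|^2\big|\le L\big(\|x\|\sqrt v+v\sqrt k\big),\qquad\|Y-x\|^2\le Lkv.\tag{10}$$

*Scale.* Start with $r=1/4$ and maintain $\|\theta\|\le r$. If $r\le\Delta$, return $0$. Otherwise, sweep a basis at variance $r^2/(400L^2\sqrt d)$, so that $|Q-\|\theta\|^2|\le r^2/16$.

- If $Q\le r^2/8$, then $\|\theta\|\le r/2$. Halve $r$ and repeat.
- If $Q>r^2/8$, then $r/4\le\|\theta\|\le r$. Move to the next step.

These sweeps cost $O(L^2d^{3/2}/\Delta)$ in total.

*Direction.* Sweep a basis at variance $v=r\Delta/\sqrt d$, at cost at most $4d^{3/2}/\Delta$, and let $u=Y/\|Y\|$. By (10), the component of $\theta$ orthogonal to $u$ has squared norm at most $Ldv$. Moreover,

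$$\mathrm{gap}(u)=\frac{\|\theta\|}2\Big\|u-\frac\theta{\|\theta\|}\Big\|^2\le\frac{2\|Y-\theta\|^2}{\|\theta\|}\le8L\sqrt d\,\Delta.$$

*Value.* Sweep the single arm $u$ at variance $\Delta^2$ to obtain $Q_1$. By the last display, this costs at most $16L\sqrt d/\Delta$. Then sweep a basis of $u^\perp$ at variance $v$ to obtain $Q_2$, at cost at most $4d^{3/2}/\Delta$. By (10) and $r>\Delta$,

$$\big|Q_1+Q_2-\|\theta\|^2\big|\le2Lr\Delta+2L^{3/2}r\Delta.$$

Since $\|\theta\|\ge r/4$, the output $\sqrt{(Q_1+Q_2)_+}$ is within $16L^{3/2}\Delta$ of $\|\theta\|$. ∎

### Proof of Lemma 4

We use a soft-covering argument in the sense of Han and Verdú (1993). It must hold uniformly over procedures, because a procedure may depend on the arm set.

Let $N=\lceil e^{d/32}\rceil$. Write the arms as $X_i/\|X_i\|$, with $X_1,\dots,X_N$ drawn independently from $\pi=\mathcal N(0,I)$. Let $\nu$ be the empirical law of the $X_i$.

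The sets $\{q>0\}$, with $q$ a polynomial of degree at most two, have VC dimension $O(d^2)$. For a class of VC dimension $D$, the expected uniform deviation of the empirical law is $O(\sqrt{D/N})$ (Vershynin 2018, Thm. 8.3.23). By Markov's inequality, with probability $1-e^{-\Omega(d)}$,

$$\sup_q\big|\nu(q>0)-\pi(q>0)\big|\le e^{-d/100}.\tag{11}$$

Fix an arm set satisfying (11).

**Claim.** *For $m\ge d^2$, no procedure with at most $m$ pulls estimates $h(\theta)$ within $d/(250\sqrt m)$ with probability $3/4$ for all $\theta\in\Theta$.*

To prove the claim, let $s=\sqrt{d/(2000m)}$ and $\theta=sX$, with $X$ drawn from $\pi$ or from $\nu$. By Gaussian concentration and (11), under both laws $0.9\sqrt d<\|X\|<2\sqrt d$ with probability $1-e^{-\Omega(d)}$. On this event $\theta\in\Theta$, and under $\nu$ also $h(\theta)=s\|X\|>0.9s\sqrt d$. Under $\pi$, we have $h(\theta)\le0.5s\sqrt d$ except with probability $Ne^{-d/8}$.

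The claimed accuracy is below $0.2s\sqrt d$. A procedure achieving it would thus distinguish the two priors with advantage $1/2-e^{-\Omega(d)}$. We show that the two laws of its transcript are within $0.1$ in total variation.

Let $p_x$ be the density of the transcript under $\theta=sx$, relative to its law under $\theta=0$. Let $p_\pi$ and $p_\nu$ be the two mixtures, and put $J=e^{d/200}$. For each transcript, $\log p_x$ is a quadratic polynomial in $x$. So (11) gives

$$p_\nu\ge\int_0^{Jp_\pi}\nu\{x:p_x>u\}\,du\ge\int\min\{p_x,Jp_\pi\}\,d\pi(x)-e^{-d/200}p_\pi.$$

The total variation distance is therefore at most $\mathbb P(p_X>Jp_\pi)+e^{-d/200}$, where $X\sim\pi$ and the transcript is generated from $sX$.

The mean of $\log(p_X/p_\pi)$ is the mutual information between $X$ and the transcript. The posterior of $X$ is always Gaussian with covariance at most $I$, so each pull contributes at most $s^2/2$. The total is at most $d/4000$. The negative part of $\log(p_X/p_\pi)$ has mean at most $\mathbb E[p_\pi/p_X]=1$. By Markov's inequality,

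$$\mathbb P(p_X>Jp_\pi)\le\frac{d/4000+1}{d/200}=0.05+\frac{200}d.$$

This proves the claim for large $d$.

Now suppose that an algorithm pays at most $u$ over $m\ge d^2$ rounds with probability $0.9$. Its average reward is within $u/m+2/\sqrt m$ of $h(\theta)$ with probability $0.85$. For large $d$, the claim forces $u\ge d\sqrt m/500$. So the set is $\frac1{500}$-hard.

Finally, take a $(B,\Delta,1/10)$-estimator with $B\ge d^2$. We may assume that $\Delta\le1$. Truncate it as in Lemma 1 after $m=\lceil B/\Delta\rceil$ pulls, where $d^2\le m\le2B/\Delta$. Its error is then at most $\Delta+2/\sqrt m$ with probability $0.85$. The claim gives $\Delta\ge d/(500\sqrt m)$, and hence $\Delta\ge d^2/(2\cdot500^2B)$. ∎
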